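# Limits of Algorithms for Almost Competitive Congested Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Guo, and Wen (2023) showed that a competitive congested assignment, one that satisfies all $n$ agents, can be found in polynomial time if it exists. We ask what remains possible when all but $k$ agents can be satisfied.

If every agent must get one of its top $n$ choices, one agent can always be satisfied, but satisfying two is NP-hard already for $k=n^\varepsilon$. If agents may be deleted and dummies added, $O(k^2)$ such changes restore competitiveness in polynomial time. Under the Unique Games Conjecture, however, for $k=\varepsilon n$ it is NP-hard to keep more than $\varepsilon n$ agents. Finally, among top-$n$ assignments it is NP-hard to make two agents envy-free, even when all $n$ can be. All hardness results hold for strict preferences.

## 1 Introduction

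In the model of Bogomolnaia and Moulin (2023), an agent cares about its post and about the number of agents at that post, and prefers less company. Each of the $n$ agents lists its $n$ best combinations. An assignment is *acceptable* if everybody gets a listed one. An agent is *satisfied* if it envies nobody and prefers no empty post, and an assignment is *competitive* if all agents are satisfied.

Chen, Guo, and Wen (2023) decide in polynomial time whether a competitive assignment exists. They also prove that the existence of an acceptable envy-free assignment is NP-complete. Competitive assignments need not exist, so one would like their algorithm to tolerate a few exceptions. Suppose that some acceptable assignment satisfies all but $k$ agents. We prove the following for every fixed $\varepsilon\in(0,1/2)$.

- **Acceptable assignments (Theorem 1).** For $k=n^\varepsilon$, it is NP-hard to satisfy two agents. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm does so for any $k=\omega(\log n)$. Unless FPT = W[1], none satisfies $n^\varepsilon$ agents for any computable, nondecreasing, unbounded $k(n)$. In contrast, one agent can always be satisfied, and constant $k$ can be handled exactly.
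- **Repairs (Theorems 2 and 3).** Now allow deleting agents and adding dummy occupants. Then $O(k^2)$ changes that restore competitiveness can be found in polynomial time, also with ties. This keeps almost all agents when $k=o(\sqrt n)$. Under the Unique Games Conjecture, for $k=\varepsilon n$ it is NP-hard to keep more than $\varepsilon n$ agents, even with unlimited dummies.
- **Envy-freeness (Theorem 4).** It is NP-hard to tell whether an acceptable assignment can make all agents envy-free, or only one.

The best guarantee for repairs with $k$ between $\sqrt n$ and $o(n)$ remains open.

The closest earlier work is the extended version by Chen, Guo, and Wen (2025). It shows that exactly maximizing the number of satisfied agents over acceptable assignments is NP-hard, and it gives parameterized algorithms. To our knowledge, it also shows this exact problem to be in XP and W[1]-hard with respect to $k$, and we claim neither fact. Theorem 1 strengthens exact hardness to an asymptotically optimal gap: approximation ratio $n$ is attainable, and every ratio below $n-n^\varepsilon$ is NP-hard.

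For house allocation, Kamiyama, Manurangsi, and Suksompong (2021) rule out ratio $n^{1-\varepsilon}$ for the number of envy-free agents under the Small Set Expansion Hypothesis. We borrow their device of spare objects that everybody ranks alike. Our question follows Zwick's (1998) study of almost satisfiable formulas. Our rounding adapts the interval representation of fractional stable matchings of Teo and Sethuraman (1998). The counting behind it is an approximate analogue of the complementary slackness of Roth, Rothblum, and Vande Vate (1993).

**Paper outline.** Section 2 fixes the notation and records two baselines. Section 3 treats acceptable assignments, Section 4 repairs, and Section 5 envy-freeness.

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. An instance has a set $A$ of $m$ *posts* and a set $V$ of $n$ *agents*. A *tuple* $(a,d)$ stands for post $a$ at congestion $d\ge1$.

Each agent $v$ has a *list* of exactly $n$ tuples, weakly ordered by $\succeq_v$. If $(a,d)$ is listed and $d\ge2$, then $(a,d-1)$ is listed and $(a,d-1)\succ_v(a,d)$. Unlisted tuples are worse than listed ones. The *maximum congestion* $\lambda(v,a)$ is the number of tuples with post $a$ that $v$ lists. Preferences are *strict* if no list contains a tie.

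An *assignment* is a map $\Pi\colon V\to A$. The *congestion* of post $a$ is $s_a=|\Pi^{-1}(a)|$, and an agent at $a$ *receives* the tuple $(a,s_a)$.

**Definition 1 (Acceptable, envy-free, and competitive assignments).** An assignment is *acceptable* (also called top-guaranteed) if each agent receives a listed tuple. Let $v$ receive a listed tuple $\tau$.

- Agent $v$ is *envy-free* if $\tau\succeq_v(b,s_b)$ for every nonempty post $b$.
- Agent $v$ is *satisfied* if $\tau\succeq_v(b,\max(s_b,1))$ for every post $b$.

An acceptable assignment is *EF* if all agents are envy-free, and *CP* if all are satisfied. We write $\operatorname{sat}(I)$ for the largest number of satisfied agents in an acceptable assignment of instance $I$.

**Definition 2 (Repairs).** Let $p=(p_a)_{a\in A}$ be positive integers, called *prices*. Agent $v$ *demands* post $a$ if it lists $(a,p_a)$ and $(a,p_a)\succeq_v(b,p_b)$ for all $b$.

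A *repair* consists of prices and an assignment of some of the agents to posts that they demand, with at most $p_a$ agents at each post $a$. The other agents are *deleted*. At each post with $p_a\ge2$, the unused places among its $p_a$ places are taken by *dummies*. A *$k$-repair* has at most $k$ deleted agents and at most $k$ dummies.

The $0$-repairs correspond exactly to the CP assignments. Any assignment with at most $k$ unsatisfied agents yields a $k$-repair: set $p_a=\max(s_a,1)$ and delete those agents.

**Example 1.** Let $n=2K$ agents share the list
$$(a,1)\succ(b,1)\succ(a,2)\succ(b,2)\succ\dots\succ(a,K)\succ(b,K).$$
An acceptable assignment puts $K$ agents at each post and satisfies only those at $a$. At any prices, at most one post is demanded, and its price is at most $K$. So every repair deletes at least $K$ agents.

The following baselines are consequences of known results.

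**Observation 1.**

1. An acceptable assignment with a satisfied agent always exists and can be found in polynomial time.
2. For constant $k$, an acceptable assignment with at most $k$ unsatisfied agents can be found in polynomial time if one exists.

*Proof.* (1) Append the unlisted tuples to each list in order of congestion. By Milchtaich (1996), we can compute in polynomial time an assignment in which no agent prefers $(b,s_b+1)$ to its own tuple for any other post $b$. Such an assignment is acceptable (Bogomolnaia and Moulin 2023, Section 3), and nobody prefers an empty post.

As long as there is a cycle of envy, let each agent on it take the place of the agent it envies. This preserves all congestions and improves every agent that moves, so it happens at most $n^2$ times. At the end, some agent envies nobody, and that agent is satisfied.

(2) Guess the unsatisfied agents of a solution and their posts. For each such agent, with post $a$, replace its list by $(a,1)\succ\dots\succ(a,n)$. The solution is CP in the new instance, so the algorithm of Chen, Guo, and Wen (2023) returns some CP assignment.

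All CP assignments of an instance have the same values $\max(s_a,1)$ (Bogomolnaia and Moulin 2023, Proposition 3). Hence the guessed agents receive the same tuples as in the solution, and all others are satisfied. We test the outcome of each guess in the original instance. ∎

## 3 Hardness for Almost Competitive Assignments

The idea is to place most agents in one large hall, where a single additional occupant makes all of them unsatisfied. The remaining agents can stay out of the hall only by solving a constraint satisfaction problem. A solution leaves few of them unsatisfied, no matter how large the domain is.

> **Binary CSP**
>
> **Input:** A graph $(W,E)$ with $E\neq\emptyset$ and no isolated vertices, a nonempty domain $D$, and a relation $R_e\subseteq D\times D$ for each edge $e=(i,j)$, whose endpoints have a fixed order.
>
> **Question:** Is there a map $\varphi\colon W\to D$ with $(\varphi(i),\varphi(j))\in R_e$ for every edge $e=(i,j)$?

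**Construction 1.** Let $\Gamma$ be a Binary CSP instance, and let $\delta_i$ be the degree of vertex $i$. Create the following *inner posts*:

- a *value post* $a_{i,\alpha}$ for each $i\in W$ and $\alpha\in D$;
- a *pair post* $b_{e,\alpha,\beta}$ for each $e\in E$ and $(\alpha,\beta)\in R_e$;
- a *spare post* $c_e$ for each $e\in E$.

Create the following *inner agents*. Their maximum congestion is zero for all inner posts not mentioned.

- Each vertex $i$ has $\delta_i+1$ *selectors*, with maximum congestion $\delta_i+1$ for every $a_{i,\alpha}$.
- Each value post $a_{i,\alpha}$ is the *home* of one *resident* $r_{i,\alpha,e}$ for every edge $e$ at $i$. This resident has maximum congestion $\delta_i$ for its home, and $2$ for every pair post of $e$ that gives $i$ the value $\alpha$.
- Each pair post of an edge $e$ is the *home* of one *keeper*, with maximum congestion $1$ for its home and for $c_e$.

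The number of inner agents is
$$g=|W|+2|E|+2|E||D|+\sum_{e\in E}|R_e|.$$
Each of them lists at most $g$ tuples at inner posts.

Given $n\ge g+2$, put $H=n-g-1$. Add two posts $h$ and $z$, and $H+1$ *crowd agents* with the list
$$(h,1)\succ\dots\succ(h,H)\succ(z,1)\succ(h,H+1)\succ\dots\succ(h,n-1).$$

In instance $I_n$, an inner agent first lists the tuples of its home, if it has one. Its other inner tuples follow, in any strict order that respects congestion. It then lists $(h,1),(h,2),\dots$ until its list has length $n$.

Instance $I'_n$ is built in the same way, except that each inner agent begins its list with $(z,1)$. ◇

**Lemma 1.** If an acceptable assignment of $I_n$ or $I'_n$ places all inner agents at inner posts, then $\Gamma$ is satisfiable.

*Proof.* A value post of $i$ holds at most $\delta_i+1$ agents. It holds that many only if they are all the selectors of $i$. So the value posts of $i$ together hold at most $|D|\delta_i+1$ agents.

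A pair post of $e$ holds at most two agents. If it holds two, its keeper is not among them and must be alone at $c_e$. So at most one pair post of $e$ holds two agents. The pair posts of $e$ and the post $c_e$ therefore hold at most $|R_e|+2$ agents together.

These bounds sum to $g$, so all of them are attained. Hence, for every $i$, all selectors of $i$ are at one post $a_{i,\varphi(i)}$. Every other value post of $i$ holds $\delta_i$ agents, which must be all of its residents.

Moreover, every edge $e=(i,j)$ has a pair post $b_{e,\alpha,\beta}$ with two agents. These can only be $r_{i,\alpha,e}$ and $r_{j,\beta,e}$. Both are away from home, so $\alpha=\varphi(i)$ and $\beta=\varphi(j)$. Thus $\varphi$ satisfies $\Gamma$. ∎

**Lemma 2.** If $\Gamma$ is satisfiable, then $\operatorname{sat}(I_n)\ge n-8|E|$ and $\operatorname{sat}(I'_n)\ge n-g-1$. Otherwise, $\operatorname{sat}(I_n)\le g+1$ and $\operatorname{sat}(I'_n)=1$.

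*Proof.* Let $\varphi$ satisfy $\Gamma$, and assign the agents as follows.

- The selectors of $i$ go to $a_{i,\varphi(i)}$.
- For each edge $e=(i,j)$, the residents $r_{i,\varphi(i),e}$ and $r_{j,\varphi(j),e}$ go to $b_{e,\varphi(i),\varphi(j)}$. The keeper of that post goes to $c_e$.
- All other inner agents stay at home.
- One crowd agent goes to $z$, and the other $H$ go to $h$.

This assignment is acceptable in both instances and satisfies the $H=n-g-1$ agents at $h$. In $I_n$ it also satisfies every agent at home. That leaves $5|E|+|W|+1\le8|E|$ agents.

Now let $\Gamma$ be unsatisfiable, and consider any acceptable assignment. By Lemma 1, the posts $h$ and $z$ hold some inner agent in addition to all $H+1$ crowd agents. Nobody lists $(z,2)$, so $s_z\le1$ and $s_h\ge H+1$.

Every crowd agent at $h$ therefore prefers $(z,1)$ and is unsatisfied. This gives $\operatorname{sat}(I_n)\le g+1$. In $I'_n$, every inner agent outside $z$ also prefers $(z,1)$, so only an agent at $z$ can be satisfied. By Observation 1, $\operatorname{sat}(I'_n)=1$. ∎

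**Theorem 1.** Fix $\varepsilon\in(0,1/2)$ and an integer-valued function $k(n)\le n/2$. The following hold even for strict preferences.

1. It is NP-hard to distinguish $\operatorname{sat}(I)\ge n-n^\varepsilon$ from $\operatorname{sat}(I)=1$.
2. Let $k(n)=\omega(\log n)$. Under ETH, no polynomial-time algorithm distinguishes $\operatorname{sat}(I)\ge n-k(n)$ from $\operatorname{sat}(I)=1$.
3. Let $k$ be computable, nondecreasing, and unbounded. Unless FPT = W[1], no polynomial-time algorithm distinguishes $\operatorname{sat}(I)\ge n-k(n)$ from $\operatorname{sat}(I)<n^\varepsilon$.

*Proof.* Put $n_1=(g+2)^{\lceil1/\varepsilon\rceil}$, so that $g+1<n^\varepsilon$ for all $n\ge n_1$.

(1) Binary CSP is NP-hard. Apply Lemma 2 to $I'_{n_1}$.

(2) Express 3-Coloring as Binary CSP, so that $g=\Theta(|E|)$. Fix any $\gamma>0$ and take $n=2^{\lceil\gamma g\rceil}$. For large $g$ we have $n\ge g+2$ and $k(n)\ge g+1$. By Lemma 2, running the assumed algorithm on $I'_n$ decides 3-Coloring in time $2^{O(\gamma|E|)}$, with a constant that does not depend on $\gamma$. Since $\gamma$ is arbitrary, this contradicts ETH (Impagliazzo, Paturi, and Zane 2001).

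(3) Clique is W[1]-hard with respect to the clique size $\kappa$ (Downey and Fellows 1995). It is a Binary CSP with $|E|=\binom\kappa2$. Compute the least $n_0$ with $k(n_0)\ge8|E|$, which depends only on $\kappa$. Put $n=\max(n_0,n_1)$. By Lemma 2, running the assumed algorithm on $I_n$ decides Clique in FPT time. ∎

Together with Observation 1, statement (3) gives a dichotomy for computable nondecreasing $k$. Unless FPT = W[1], a polynomial-time algorithm can guarantee $n^\varepsilon$ satisfied agents for large $n$ if and only if $k$ is bounded.

## 4 Algorithms and Hardness for Repairs

Construction 1 relies on the obligation to place every agent acceptably. Repairs remove this obligation. We show that they make small errors tractable (Sections 4.1 and 4.2), while linear errors remain hard (Section 4.3).

### 4.1 A Linear Program for Repairs

An $n$-repair always exists, so let $0\le k\le n$. The program $\mathrm{LP}(k)$ has the following nonnegative variables:

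- $y_{a,d}$ for $a\in A$ and $d\in[2n]$, indicating $p_a=d$;
- $x_{v,\tau}$ for each tuple $\tau$ listed by $v$, indicating that $v$ receives $\tau$;
- $u_v$ for $v\in V$, indicating that $v$ is deleted.

With $X_\tau=\sum_v x_{v,\tau}$, the constraints are

$$\sum_d y_{a,d}=1\quad\text{and}\quad u_v+\sum_\tau x_{v,\tau}=1\qquad\text{for all }a\text{ and }v,\tag{L1}$$

$$X_{a,d}\le d\,y_{a,d}\qquad\text{for all }(a,d),\tag{L2}$$

$$\sum_{\tau:\,(a,d)\succ_v\tau}x_{v,\tau}\le\sum_{e>d}y_{a,e}\qquad\text{whenever }v\text{ lists }(a,d),\tag{L3}$$

$$\sum_v u_v\le k\quad\text{and}\quad\sum_a\sum_{d\ge2}\bigl(d\,y_{a,d}-X_{a,d}\bigr)\le k.\tag{L4}$$

Every $k$-repair gives a feasible solution. Its prices are at most $n+k\le 2n$. Constraint (L3) holds because an agent receives a tuple worse than $(a,d)$ only if $p_a>d$.

**Construction 2 (Intervals).** Fix a feasible solution. To each tuple $\tau=(a,d)$ attach the interval $P_\tau=(\alpha_\tau,\beta_\tau]$, where
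$$\alpha_\tau=\sum_{e<d}y_{a,e},\qquad\beta_\tau=\sum_{e\le d}y_{a,e}.$$
The intervals of one post partition $(0,1]$. For $\theta\in P_{(a,d)}$, define the price $p_a(\theta)=d$ and the load $\ell_a(\theta)=X_{a,d}/y_{a,d}$. By (L2), $\ell_a(\theta)\le p_a(\theta)$. A *breakpoint* is a point of $(0,1)$ at which some price changes. Put
$$L(\theta)=\sum_a\ell_a(\theta),\qquad F(\theta)=\sum_{a:\,p_a(\theta)\ge2}\bigl(p_a(\theta)-\ell_a(\theta)\bigr),\qquad Q=L+F.$$

If $v$ lists $\tau$, define a second interval $J_{v,\tau}=(\alpha_{v,\tau},\beta_{v,\tau}]$ by
$$\alpha_{v,\tau}=u_v+\sum_{\sigma\succ_v\tau}x_{v,\sigma},\qquad\beta_{v,\tau}=u_v+\sum_{\sigma\succeq_v\tau}x_{v,\sigma}.$$
Tied tuples share an interval, and the intervals of the indifference classes of $v$ partition $(u_v,1]$. The *lag* of $v$ at $\tau$ is
$$\Delta_{v,\tau}=(\alpha_{v,\tau}-\alpha_\tau)+(\beta_{v,\tau}-\beta_\tau).\qquad\Diamond$$

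By (L2), $y_\tau=0$ implies $X_\tau=0$. So (L1) and (L4) give $\int_0^1L\ge n-k$ and $\int_0^1F\le k$.

**Observation 2.** If $v$ lists $\tau$, then $\alpha_{v,\tau}\ge\alpha_\tau$ and $\beta_{v,\tau}\ge\beta_\tau$. In particular, all lags are nonnegative.

*Proof.* Let $\tau=(a,d)$. By (L1), the second inequality is a restatement of (L3). The first is trivial for $d=1$. For $d\ge2$, the tuple $\sigma=(a,d-1)$ satisfies $\sigma\succ_v\tau$. Hence $\alpha_{v,\tau}\ge\beta_{v,\sigma}\ge\beta_\sigma=\alpha_\tau$. ∎

The next lemma bounds the lags and the number of price changes at once. It uses the special feature of the model that the price of a post is also its number of places.

**Lemma 3.** Every feasible solution of $\mathrm{LP}(k)$ has the following properties.

1. $\sum_{v,\tau}x_{v,\tau}\Delta_{v,\tau}\le2k$.
2. At most $9k$ breakpoints lie in $[1/3,2/3]$.
3. $Q(\theta)\ge n-7k$ for all $\theta\in[1/3,1]$.

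*Proof.* The average of $2\theta-1$ over an interval $(\alpha,\beta]$ is $\alpha+\beta-1$. Summing over the indifference classes of an agent $v$ gives
$$\sum_\tau x_{v,\tau}(\alpha_{v,\tau}+\beta_{v,\tau}-1)=\int_{u_v}^1(2\theta-1)\,d\theta=u_v-u_v^2\le u_v.$$
Summing over the intervals of all posts gives
$$\sum_\tau X_\tau(\alpha_\tau+\beta_\tau-1)=\int_0^1(2\theta-1)L(\theta)\,d\theta.$$
Add the first relation over all agents and subtract the second. We have $\sum_vu_v\le k$, and $F\ge0$ gives $\int_0^1(2\theta-1)F(\theta)\,d\theta\le k$. Hence
$$\sum_{v,\tau}x_{v,\tau}\Delta_{v,\tau}+\int_0^1(2\theta-1)Q(\theta)\,d\theta\le2k.$$

Post $a$ contributes $p_a(\theta)$ to $Q(\theta)$ when its price is at least $2$. It contributes a constant of at most $1$ while its price is $1$. Thus $Q$ is a nondecreasing step function with a jump $j_t\ge1$ at each breakpoint $t$.

Since $\int_0^1(2\theta-1)\,d\theta=0$ and $\int_t^1(2\theta-1)\,d\theta=t(1-t)$, we obtain
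$$\sum_{v,\tau}x_{v,\tau}\Delta_{v,\tau}+\sum_t j_t\,t(1-t)\le2k.$$
All terms are nonnegative, which proves (1). Statement (2) follows because $t(1-t)\ge2/9$ on $[1/3,2/3]$. For (3), let $\theta\ge1/3$. Then
$$n-k\le\int_0^1Q\le Q(\theta)+\sum_{t\ge\theta}j_t(1-t)\le Q(\theta)+3\sum_tj_t\,t(1-t)\le Q(\theta)+6k.\qquad∎$$

### 4.2 Rounding to a Repair

We choose prices $p(\theta)$ at a point that does not lie just after a breakpoint. At such a point, small lags lose little of the fractional solution.

**Lemma 4.** For some $\theta\in(0,1]$ there are weights $w_{v,a}\ge0$ with the following properties.

1. If $w_{v,a}>0$, then $v$ demands $a$ at prices $p(\theta)$.
2. $\sum_aw_{v,a}\le1$ for all $v$, and $\sum_vw_{v,a}\le p_a(\theta)$ for all $a$.
3. $\sum_{v,a}w_{v,a}\ge n-733k^2$.
4. $\sum_{a:\,p_a(\theta)\ge2}\bigl(p_a(\theta)-\sum_vw_{v,a}\bigr)\le733k^2$.

*Proof.* First consider an arbitrary $\theta$. For a post $a$, let $\tau=(a,p_a(\theta))$ and define
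$$w_{v,a}=\begin{cases}\dfrac{x_{v,\tau}}{\max(y_\tau,|J_{v,\tau}|)}&\text{if }v\text{ lists }\tau\text{ and }\theta\in J_{v,\tau},\\[2mm]0&\text{otherwise,}\end{cases}$$
where $|J|$ is the length of $J$.

For (1), suppose $w_{v,a}>0$, and let $\sigma=(b,e)\succ_v\tau$. Observation 2 gives $\beta_\sigma\le\beta_{v,\sigma}\le\alpha_{v,\tau}<\theta$, so $p_b(\theta)>e$. Thus no tuple that $v$ prefers to $\tau$ is offered at these prices.

For (2), the tuples $\tau$ with $\theta\in J_{v,\tau}$ lie in one indifference class of $v$. The values $x_{v,\tau}$ of that class sum to the length of its interval, so $\sum_aw_{v,a}\le1$. Also, $\sum_vw_{v,a}\le\ell_a(\theta)\le p_a(\theta)$.

It remains to choose $\theta$. Let $\eta=1/(54k+6)$. From $(1/3,2/3]$, remove $(t,t+\eta]$ for $t=1/3$ and for every breakpoint $t\in[1/3,2/3]$. Call the remaining points *good*. By Lemma 3(2), they have measure at least $1/3-(9k+1)\eta=1/6$.

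Let $\theta$ be good and $\tau=(a,p_a(\theta))$. The point $\alpha_\tau$ is zero or a breakpoint, so $y_\tau\ge\theta-\alpha_\tau>\eta$. We claim that every agent $v$ listing $\tau$ satisfies
$$\frac{x_{v,\tau}}{y_\tau}-w_{v,a}\le\frac{x_{v,\tau}}{y_\tau}\cdot\frac{\Delta_{v,\tau}}{\eta}.\tag{$*$}$$

- Suppose $\theta\notin J_{v,\tau}$. Since $\theta\le\beta_\tau\le\beta_{v,\tau}$, we must have $\theta\le\alpha_{v,\tau}$. Then $\Delta_{v,\tau}\ge\theta-\alpha_\tau>\eta$, and $(*)$ holds.
- Suppose $\theta\in J_{v,\tau}$. By Observation 2, $|J_{v,\tau}|\le y_\tau+\Delta_{v,\tau}$. Hence $1-y_\tau/\max(y_\tau,|J_{v,\tau}|)\le\Delta_{v,\tau}/y_\tau\le\Delta_{v,\tau}/\eta$, which gives $(*)$.

For any $\theta$, let $Z(\theta)$ be the sum of the right-hand sides of $(*)$ over all posts and agents. Then $L(\theta)-\sum_{v,a}w_{v,a}\le Z(\theta)$ for every good $\theta$. Each interval $P_\tau$ has length $y_\tau$, so Lemma 3(1) gives $\int_0^1Z\le2k/\eta$.

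Both $F$ and $Z$ are nonnegative, so by averaging some good $\theta$ satisfies
$$F(\theta)+Z(\theta)\le6\left(k+\frac{2k}{\eta}\right)=648k^2+78k\le726k^2.$$
The sum in (4) is at most $F(\theta)+Z(\theta)$, which proves (4). Finally, Lemma 3(3) yields
$$\sum_{v,a}w_{v,a}\ge Q(\theta)-F(\theta)-Z(\theta)\ge n-7k-726k^2\ge n-733k^2.\qquad∎$$

**Theorem 2.** Given an integer $k\ge0$ and an instance that has a $k$-repair, a $733k^2$-repair can be computed in polynomial time. The preferences may contain ties.

*Proof.* For $k>n$, delete everybody and set all prices to $1$. Otherwise, solve $\mathrm{LP}(k)$. The solution defines at most $2nm$ distinct price vectors $p(\theta)$. For each of them, do the following.

1. Give every post $a$ its $p_a(\theta)$ places, and join each agent to the places of the posts it demands.
2. Compute a maximum matching into the places of the posts with price at least $2$.
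3. Extend it by augmenting paths to a maximum matching of the whole graph.

Each outcome is a repair. Consider the prices from Lemma 4. The weights $w$ form a fractional matching with capacities $p_a(\theta)$, and bipartite matching has integral optima. So Step 2 leaves at most $733k^2$ places unused at posts with price at least $2$. Step 3 never vacates a place, and it ends with at least $n-733k^2$ matched agents. Thus one of the outcomes is a $733k^2$-repair, and we return it. ∎

For $k=0$, this gives another proof that CP assignments can be found in polynomial time. No rounding of this program avoids the quadratic loss, as the next example shows.

**Example 2.** Take Example 1 with $K=R^2$ and $R\ge2$. For both posts and all agents, set
$$y_{\cdot,d}=\frac1R\quad(K-R<d\le K),\qquad x_{v,(\cdot,d)}=\frac{K-R}{nR}\quad(K-R<d<K).$$
All other $x$- and $y$-values are zero, and (L1) determines $u_v$.

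Constraint (L2) is immediate. Constraint (L3) is trivial for $d\le K-R$. For larger $d$, its left side has at most $2(K-d)$ positive terms, each at most $1/(2R)$, and its right side is $(K-d)/R$. The $x$-values sum to $2(R-1)^2\ge n-4R$, and $\sum d\,y_{\cdot,d}\le n$ over both posts. So (L4) holds for $k=4R$. Yet every repair deletes at least $R^2=k^2/16$ agents.

### 4.3 Hardness for Linear Error

We say that the lists *follow a master list* if each is obtained by omitting tuples from one common strict order. We use the following consequence of Svensson (2013, Theorem 1.1).

> Assume the Unique Games Conjecture, and fix $\gamma\in(0,1/2)$. For digraphs with $N$ vertices, it is NP-hard to distinguish those with an acyclic induced subgraph on at least $(1-\gamma)N$ vertices from those with none on more than $\gamma N$ vertices.

In the reduction, congestions encode a topological order. Each vertex gets many posts, so that the agents who envy a given vertex all demand the same post and few of them fit there.

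**Construction 3.** Fix an integer $M\ge3$. Take two disjoint copies of the input digraph, which preserves both cases above. Let $N$ be the new number of vertices, and put $K=MN$ and $n=NMK$.

Create *main posts* $a_{i,1},\dots,a_{i,M}$ for each vertex $i$, and fix an order of all main posts. Also create posts $z_1,\dots,z_n$. The master list starts with the tuples $(a,d)$ where $a$ is a main post and $d\le K$, sorted by $d$ and then by the fixed order. It continues with $(z_1,1)\succ\dots\succ(z_n,1)$.

Each main post is the *home* of $K$ agents. The *menu* of an agent with home $a_{i,j}$ consists of its home and all main posts of the out-neighbors of $i$. The agent lists all tuples of its menu up to congestion $K$. A menu lies within one copy of the digraph, so these are at most $n/2$ tuples. The agent fills its list to length $n$ with $(z_1,1),(z_2,1),\dots$, and ranks everything by the master list. ◇

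**Lemma 5.** If the digraph has an acyclic induced subgraph on at least $(1-1/M)N$ vertices, then some acceptable assignment satisfies at least $n-2n/M$ agents.

*Proof.* Let $S$ be the vertex set of this subgraph. Number the vertices $1,\dots,N$, starting with $S$ in topological order. At each main post of vertex $i$, keep $K-N+i$ of its own agents.

Fewer than $N\cdot NM=n/M$ agents remain. Place them alone at $z_1,z_2,\dots$. This is acceptable because everybody lists at least the first $n/2$ of these posts.

Every out-neighbor of a vertex $i\in S$ has a larger number, so its posts have larger congestion. Hence all agents kept at home at a vertex of $S$ are satisfied. At most $n/M$ agents have their home at a vertex outside $S$, and the bound follows. ∎

**Lemma 6.** If the digraph has no acyclic induced subgraph on more than $N/M$ vertices, then every repair keeps at most $3n/M$ agents.

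*Proof.* Fix a repair. Let $\lhd$ order the main posts by price, breaking ties by the fixed order. An agent assigned to a main post $a$ has no post $b\lhd a$ in its menu. Indeed, otherwise $p_b\le p_a\le K$, so $(b,p_b)$ would be listed and strictly preferred.

Call the $\lhd$-first post of each vertex its *leader*. We count the kept agents in three groups.

- *Agents at leaders.* A demanded main post has price at most $K$. So the leaders hold at most $NK=n/M$ agents.
- *Agents at the posts $z_j$.* Only the first such post with price $1$ can be demanded. So there is at most one such agent.
- *Agents at other main posts.* Such an agent is at its home, because any other post in its menu comes with the corresponding leader.

Let $S$ be the set of vertices whose posts hold an agent of the third group. Take $i\in S$, such a post $a$ of $i$, and any arc $(i,i')$. Then
$$\operatorname{leader}(i)\lhd a\lhd\operatorname{leader}(i').$$
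So $S$ induces no cycle, and the third group has at most $|S|MK\le n/M$ agents. In total, at most $2n/M+1\le3n/M$ agents are kept. ∎

**Theorem 3.** Assume the Unique Games Conjecture, and fix $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish the following two cases, even if the lists follow a master list.

- Some acceptable assignment satisfies at least $(1-\varepsilon)n$ agents.
- Every repair, with any number of dummies, keeps at most $\varepsilon n$ agents.

*Proof.* Put $M=\lceil3/\varepsilon\rceil$ and $\gamma=1/M$. Construction 3 takes polynomial time, and Lemmas 5 and 6 give the two cases. ∎

In the second case, no assignment satisfies more than $\varepsilon n$ agents, whether it is acceptable or not. The theorem also shows that, under the conjecture and unless P = NP, the bound $O(k^2)$ in Theorem 2 cannot be improved to $O(k)$. A recent preprint gives a proof of the conjecture (OpenAI 2026). Granting that proof, the assumption in Theorem 3 can be dropped.

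## 5 NP-Hardness for Two Envy-Free Agents

By Observation 1, some acceptable assignment always has an envy-free agent. We show that a second one is hard to obtain even when an EF assignment exists.

Satisfiability is NP-complete when each clause has at most three literals and each variable occurs at most three times (Tovey 1984). After eliminating pure literals and renaming, each variable occurs once positively and once or twice negatively. We may assume that the total number $T$ of occurrences is at least four.

**Theorem 4.** Even for strict preferences, it is NP-hard to distinguish instances with an acceptable EF assignment from instances in which every acceptable assignment has exactly one envy-free agent.

*Proof.* Given a formula as above, create the following posts and agents.

- Each variable $\xi$ has a post $a_\xi$, and each clause $C$ has a post $a_C$. Each of these posts has its own *anchor* agent.
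- Each occurrence $o$ of a variable in a clause has a *link post* $c_o$ and two agents $v_o$ and $w_o$.

Thus $n=m+T\ge m+4$.

**Preferences.** Every list begins with the $m$ tuples $(a,1)$, $a\in A$, in one common strict order. An anchor continues with its own post at congestions $2,3,\dots$ until its list has length $n$.

For an occurrence $o$ of $\xi$ in $C$, the lists continue as follows:
$$\begin{aligned}
v_o&\colon\ (c_o,2)\succ(a_\xi,2)&&\text{if }o\text{ is positive},\\
v_o&\colon\ (c_o,2)\succ(a_\xi,2)\succ(a_\xi,3)&&\text{if }o\text{ is negative},\\
w_o&\colon\ (c_o,2)\succ(a_C,2)\succ(a_C,3)\succ(a_C,4).
\end{aligned}$$
Both agents fill their lists to length $n$ with $(c_o,3),(c_o,4),\dots$.

**Correctness.** Suppose the formula has a satisfying truth assignment. Put each anchor at its own post. If an occurrence $o$ of $\xi$ in $C$ is a true literal, send $v_o$ to $a_\xi$ and $w_o$ to $a_C$. Otherwise, send both to $c_o$.

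The post of a true variable then has congestion $2$, and that of a false variable has congestion $2$ or $3$. Each clause post has congestion between $2$ and $4$, and each link post has congestion $0$ or $2$. So the assignment is acceptable, and nobody is alone.

Apart from tuples of congestion one and tuples of its own post, an agent can only prefer $(c_o,2)$ for its own occurrence $o$. In that case $c_o$ is empty. Hence the assignment is EF.

For the converse, we use the following claim.

**Claim 4.1.** If some acceptable assignment has no post of congestion one, then the formula is satisfiable.

*Proof.* In such an assignment, each anchor is at its own post. Each link post $c_o$ holds either both $v_o$ and $w_o$ or nobody. Set $\xi$ to true exactly if the agent $v_o$ of its positive occurrence is at $a_\xi$. In that case $a_\xi$ has congestion two, so it holds no agent of a negative occurrence.

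Each clause post $a_C$ holds some agent $w_o$ besides its anchor. Then $c_o$ is empty, so $v_o$ is at the post of its variable. Whether $o$ is positive or negative, it is therefore a true literal of $C$. ◇

If the formula is unsatisfiable, every acceptable assignment thus has a post of congestion one. Take the first such post in the common order. Its occupant envies nobody, and every other agent envies that occupant. ∎

## References

Bogomolnaia, A.; and Moulin, H. 2023. Fair Congested Assignment Problem. arXiv:2301.12163. Numbering follows the version of February 2024.

Chen, J.; Guo, J.; and Wen, Y. 2023. Algorithms and Complexity for Congested Assignments. arXiv preprint.

Chen, J.; Guo, J.; and Wen, Y. 2025. Assignments for Congestion-Averse Agents: Seeking Competitive and Envy-Free Solutions. *Advances in Neural Information Processing Systems* 38.

Downey, R. G.; and Fellows, M. R. 1995. Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]. *Theoretical Computer Science* 141.

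Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences* 63.

Kamiyama, N.; Manurangsi, P.; and Suksompong, W. 2021. On the Complexity of Fair House Allocation. arXiv:2106.06925.

Milchtaich, I. 1996. Congestion Games with Player-Specific Payoff Functions. *Games and Economic Behavior* 13.

OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Roth, A. E.; Rothblum, U. G.; and Vande Vate, J. H. 1993. Stable Matchings, Optimal Assignments, and Linear Programming. *Mathematics of Operations Research* 18.

Svensson, O. 2013. Hardness of Vertex Deletion and Project Scheduling. *Theory of Computing* 9. arXiv:1206.3408.

Teo, C.-P.; and Sethuraman, J. 1998. The Geometry of Fractional Stable Matchings and Its Applications. *Mathematics of Operations Research* 23.

Tovey, C. A. 1984. A Simplified NP-Complete Satisfiability Problem. *Discrete Applied Mathematics* 8.

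Zwick, U. 1998. Finding Almost-Satisfying Assignments. *Proceedings of STOC 1998*.
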